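\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\title{Schall's algorithm for crossed random effects can converge to naive logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bsb}{\boldsymbol{b}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cz}{\mathcal{Z}}

\begin{document}
\maketitle

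\begin{abstract}
\cite{gho} fit logistic regressions with crossed random effects by a version of Schall's algorithm whose iterations cost $O(N)$, and they ask for conditions that bound the number of iterations. We show that, under the assumptions of their theorems, no number of iterations need give a consistent estimate. We study the outer loop with exact least squares solves, on a uniformly sampled sparse table with IID predictors having all moments. Suppose that one null predictor has tails heavier than exponential and is partially correlated with the response, while the others have an exponential moment. Then both variance estimates stay below every power of $1/N$ for a diverging number of stages. If the regression coefficients are also small and the limiting naive fit gives that predictor a nonzero coefficient, then with probability tending to one the algorithm converges to naive logistic regression. This happens when a cubic is fitted to a Gaussian variable with a small nonzero linear effect. The tail condition is sharp when the coefficients and variance components are small. In that case one exponential moment makes the large sample error fall geometrically with the number of stages. Holding the dispersion at one does the same without that exponential moment.
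\end{abstract}

\section{Introduction}

Binary responses indexed by two large factors, such as customers and products, are commonly modeled with crossed random effects. For $N$ observations on a sparse $R\times C$ table, standard fitting methods cost $N^{3/2}$ or more. A naive logistic regression that omits the random effects is cheap, but it is generally inconsistent. \cite{gho} propose a method meant to avoid both problems. Their model has conditionally independent responses with
\begin{equation}\label{eq:model}
\Pr(Y_{ij}=1\mid x_{ij},a_i,b_j)=\pi(\eta_{ij}),\qquad
\eta_{ij}=x_{ij}^\tran\beta+a_i+b_j,
\end{equation}
where $\pi(t)=e^t/(1+e^t)$, and $a_i\sim\dnorm(0,\sigma_A^2)$ and $b_j\sim\dnorm(0,\sigma_B^2)$ are independent.

Their method adapts the penalized quasi-likelihood (PQL) algorithm of \cite{schall}. Each stage of an outer loop solves a penalized least squares problem by backfitting, and then updates $\sigma_A^2$, $\sigma_B^2$ and a dispersion parameter $\phi$. They prove that the backfitting converges and that a trace approximation in the update is asymptotically harmless at the true weights. The latter result restricts the predictors only by requiring the true logits to be $o_p(\log N)$. They see $O(1)$ iterations in their examples and leave open the problem of finding conditions that guarantee this.

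We show how far such a guarantee can go for the outer loop. The simplest example has one Gaussian variable $\xi_{ij}$ and true logit $\theta\xi_{ij}+a_i+b_j$, where $\theta$, $\sigma_A$ and $\sigma_B$ are fixed, positive and suitably small. If the analyst fits a quadratic in $\xi$, the algorithm reaches any given accuracy in a number of stages that does not grow with $N$. If the analyst fits a cubic to the same data, it converges to naive logistic regression, with both variance estimates tending to zero. If the cubic is fitted with $\phi$ held at one, the algorithm works again. Each statement holds with probability tending to one, and each fitted model is correct.

The cause is feedback from the dispersion estimate. The first stage fits a linear probability model, which can give a nonzero coefficient to a null predictor. If that predictor has heavy tails, then some fitted logit has the wrong sign and a size far above $\log N$. The Pearson estimate of $\phi$ is exponential in that size. It multiplies the ridge penalty, so the second stage shrinks the random effects almost to zero. Recovery is slow, because Schall's update can increase very small variances by a factor of at most $2N$ per stage. In the meantime the algorithm is running Newton's method for the naive model. If the naive fit also uses the null predictor, then $\hat\phi$ stays enormous and there is no recovery.

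The paper is organized as follows. Section~\ref{sec:notation} gives our sampling model, which has uniformly sampled cells and IID predictors with all moments finite. Section~\ref{sec:algorithm} describes the algorithm, whose least squares problems we take to be solved exactly. Section~\ref{sec:collapse} proves a lower bound on the number of stages, with no restriction on the size of the parameters. It then gives conditions under which the collapse is permanent. Section~\ref{sec:light} proves the matching upper bound for small $\beta$, $\sigma_A$ and $\sigma_B$. Section~\ref{sec:example} verifies the polynomial example, and Section~\ref{sec:discussion} discusses limitations. The longer proofs are in Appendix~\ref{sec:appendix}.

We end this section with earlier work. The iteration bounds of \cite{prz}, \cite{gholinear} and \cite{ppz} concern samplers or linear solvers with the variance parameters held fixed. For the logistic algorithm, \cite{bellio} describe the $O(1)$ iteration count as an empirical finding. \cite{wood} show that Schall's update is an ascent direction for the restricted likelihood in Gaussian models. PQL is known to be inconsistent when cluster sizes are bounded \citep{breslowlin}, but here every row and column count grows like a power of $N$. For growing independent clusters, \cite{ning} prove consistency and limit laws for PQL while assuming that $\hat\phi$ and the inverse variance estimates are $O_p(1)$. Both of those properties fail for the iterates in our examples. The sensitivity of Pearson's statistic to small fitted probabilities is well known. What we add is its effect on the limit of the algorithm, and the threshold for that effect. Our upper bound studies a population iteration and then compares the sample iteration to it, as \cite{bwy} do for EM. It uses the inequality $|\pi''|\le\pi'$ in the manner of \cite{bach}.

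\section{Notation and sampling models}\label{sec:notation}

We use the most balanced case of the sampling model in \cite{gho}. For a size parameter $S\to\infty$ there are $R=S^\rho$ rows and $C=S^\kappa$ columns, ignoring rounding, where $\rho,\kappa\in(0,1)$ and $\rho+\kappa>1$. Cell $(i,j)$ is observed when $Z_{ij}=1$, and the $Z_{ij}$ are independent Bernoulli variables with mean $q=S/(RC)$. Then $N/S\to1$ in probability. Sums over cells include only observed cells, and a dot replaces an index that has been summed over. We write $\cx$ for the $N\times p$ predictor matrix, $\cz$ for the $N\times(R+C)$ matrix of row and column indicators, and $s_{ij}=2Y_{ij}-1$.

The parameters $p\ge2$, $\beta$, $\sigma_A>0$ and $\sigma_B>0$ do not depend on $S$. The $x_{ij}$ are IID copies of $x=(1,\tilde x^\tran)^\tran$. The predictors, random effects and $Z$ are mutually independent, and the responses follow~\eqref{eq:model} given all of them. Unsubscripted $x$, $a$, $b$, $\eta$ and $Y$ refer to a generic cell. Throughout the paper we assume that
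\begin{equation}\label{eq:standing}
\e(xx^\tran)=I_p,\qquad \e\|x\|^n<\infty,\qquad \e\, e^{n|x^\tran\beta|}<\infty\qquad\text{for all }n\ge1.
\end{equation}
The last condition and a union bound give $\max_{ij}|\eta_{ij}|=o_p(\log S)$ over all $RC$ cells. Thus all the hypotheses of Theorems 1 and 2 of \cite{gho} hold if also $\max(2\rho+\kappa,\rho+2\kappa)<2$. We do not need that restriction.

Let $u$ be the last coordinate of $x$. We contrast light and heavy tails:
\begin{itemize}
\item[(L)] $\e\, e^{c\|x\|}<\infty$ for some $c>0$.
\item[(H)] The first $p-1$ coordinates of $x$ satisfy (L), and $\log\Pr(|u|\ge t)=o(t)$ as $t\to\infty$.
\end{itemize}
Under (H), equation~\eqref{eq:standing} forces $\beta_p=0$, and the quantile
$$t_S=\sup\{t:\Pr(|u|\ge t)\ge S^{-1/2}\}$$
satisfies $t_S/\log S\to\infty$. For a polynomial of degree $m$ in a Gaussian variable, $t_S$ has order $(\log S)^{m/2}$. For a lognormal variable, $\log t_S$ has order $\sqrt{\log S}$.

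The condition $\e(xx^\tran)=I_p$ is only a normalization. Gram--Schmidt orthogonalization preserves (L) and (H) and changes no fitted value or variance estimate. After it, $\cov(u,Y)\ne0$ says that the original last predictor has a nonzero partial correlation with the response.

We write whp for `with probability tending to one as $S\to\infty$'. The letters $c$ and $K$ denote positive constants that do not depend on $S$ and may change from line to line.

\section{Schall's iteration}\label{sec:algorithm}

\subsection{The algorithm}

The algorithm of \cite{gho} starts with $\hat\beta^{(0)}$, $\hat\bsa^{(0)}$ and $\hat\bsb^{(0)}$ equal to zero and $\hat\sigma_A^{2(0)}=\hat\sigma_B^{2(0)}=\hat\phi^{(0)}=1$. After stage $k$, the fitted logits, weights and working responses are
$$\hat\zeta^{(k)}_{ij}=x_{ij}^\tran\hat\beta^{(k)}+\hat a_i^{(k)}+\hat b_j^{(k)},\qquad
w_{ij}=\pi'(\hat\zeta_{ij}^{(k)}),\qquad
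z_{ij}=\hat\zeta_{ij}^{(k)}+\frac{Y_{ij}-\pi(\hat\zeta_{ij}^{(k)})}{w_{ij}}.$$
Put $\cw=\diag(w_{ij})$, $\lambda_A=\hat\phi^{(k)}/\hat\sigma_A^{2(k)}$ and $\lambda_B=\hat\phi^{(k)}/\hat\sigma_B^{2(k)}$. We add a superscript $(k)$ to these when necessary. Stage $k+1$ obtains $(\hat\beta^{(k+1)},\hat\bsa^{(k+1)},\hat\bsb^{(k+1)})$ by minimizing
\begin{equation}\label{eq:pls}
\sum_{ij}w_{ij}(z_{ij}-x_{ij}^\tran\beta-a_i-b_j)^2+\lambda_A\|\bsa\|^2+\lambda_B\|\bsb\|^2.
\end{equation}
With approximate degrees of freedom $D_A=\sum_iw_{i\cdot}/(w_{i\cdot}+\lambda_A)$ and $D_B=\sum_jw_{\cdot j}/(w_{\cdot j}+\lambda_B)$, it then sets
\begin{equation}\label{eq:update}
\begin{gathered}
\hat\sigma_A^{2(k+1)}=\frac{\|\hat\bsa^{(k+1)}\|^2}{D_A},\qquad
\hat\sigma_B^{2(k+1)}=\frac{\|\hat\bsb^{(k+1)}\|^2}{D_B},\\
\hat\phi^{(k+1)}=\frac{\sum_{ij}\exp(-s_{ij}\hat\zeta_{ij}^{(k+1)})}{N-p-D_A-D_B}.
\end{gathered}
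\end{equation}
Here $D_A$ is their $R-\nu_A$. The last numerator is their Pearson statistic, because $(Y-\pi(t))^2/\pi'(t)=e^{-(2Y-1)t}$. If a variance estimate is ever exactly zero, that factor is dropped from later stages and its variance estimate stays zero. We work on the event that $\cx$ has full rank and $N>p+R+C$, which holds whp.

For a tolerance $\epsilon>0$, the algorithm stops at the first $k$ with
\begin{equation}\label{eq:stop}
\|\hat\zeta^{(k)}-\hat\zeta^{(k-1)}\|^2<\epsilon\|\hat\zeta^{(k-1)}\|^2.
\end{equation}
This cannot happen before $k=2$. We regard the iterates as defined for all $k$, so that our lower bounds apply to every tolerance.

\subsection{The population iteration}

Let $\ca$ be the Hilbert space of functions $x^\tran\gamma+f(a)+g(b)$, where $f(a)$ and $g(b)$ have mean zero and finite variance. Start with $\zeta^{(0)}=0$ and define $\zeta^{(k+1)}\in\ca$ by
\begin{equation}\label{eq:pop}
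\e\bigl[\bigl\{\pi(\eta)-\pi(\zeta^{(k)})-\pi'(\zeta^{(k)})(\zeta^{(k+1)}-\zeta^{(k)})\bigr\}h\bigr]=0
\quad\text{for all }h\in\ca.
\end{equation}
Write $\zeta^{(k)}=x^\tran\beta^{(k)}+f^{(k)}(a)+g^{(k)}(b)$.

These iterates exist, and each $f^{(k)}$ and $g^{(k)}$ is bounded. To see this, fix $K_0$ with
\begin{equation}\label{eq:kzero}
\e\bigl(xx^\tran1\{\|x\|\le K_0\}\bigr)\succeq I_p/2.
\end{equation}
Given $(a,b)$, every $h\in\ca$ is a linear function of $x$. Hence
\begin{equation}\label{eq:truncate}
\e\bigl(h^21\{\|x\|\le K_0\}\mid a,b\bigr)\ge\e(h^2\mid a,b)/2.
\end{equation}
If $f^{(k)}$ and $g^{(k)}$ are bounded, then $c1\{\|x\|\le K_0\}\le\pi'(\zeta^{(k)})\le1/4$. By~\eqref{eq:truncate} and the Riesz representation theorem, \eqref{eq:pop} has a unique solution. The expression in braces has conditional mean zero given $a$, and solving that identity for $f^{(k+1)}(a)$ shows that it is bounded. The same holds for $g^{(k+1)}$.

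The first iterate $\zeta^{(1)}$ is the projection of $4\pi(\eta)-2$ on $\ca$. In particular
\begin{equation}\label{eq:first}
\beta^{(1)}_p=4\,\cov(u,Y).
\end{equation}
The algorithm follows the population iteration for as long as its penalties remain bounded. Call a random quantity \emph{negligible} if it is $O_p(S^{-c})$ for some $c>0$.

\begin{lemma}\label{lem:track}
Fix $k\ge1$ and suppose that $\lambda_A^{(l)}$ and $\lambda_B^{(l)}$ are $O_p(1)$ for $0\le l<k$. Then
$$\|\hat\beta^{(k)}-\beta^{(k)}\|+\max_i|\hat a_i^{(k)}-f^{(k)}(a_i)|+\max_j|\hat b_j^{(k)}-g^{(k)}(b_j)|$$
is negligible. Also $\hat\sigma_A^{2(k)}\to\e f^{(k)}(a)^2$ and $\hat\sigma_B^{2(k)}\to\e g^{(k)}(b)^2$ in probability. This holds whether $\hat\phi$ is updated or held at one.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:prooftrack}.
\end{proof}

The hypothesis always holds for $k=1$.

\section{Collapse of the variance estimates}\label{sec:collapse}

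\subsection{A lower bound on the number of stages}

Let $v_k=\max(\hat\sigma_A^{2(k)},\hat\sigma_B^{2(k)})$, and let $\lambda_k=\hat\phi^{(k)}/v_k$ be the smaller of the two penalties. The next lemma is deterministic. It limits how fast a small variance can grow, whatever the regression coefficients are doing.

\begin{lemma}\label{lem:speed}
If $k\ge1$ and $\lambda_k\ge N$, then
\begin{equation}\label{eq:speed}
v_{k+1}\le2Nv_k.
\end{equation}
Suppose also that $\cx^\tran\cw\cx\succeq cNI_p$ and $\sum_{ij}\|x_{ij}\|^2\le2pN$, and put $\bar\beta^{(k)}=(\cx^\tran\cw\cx)^{-1}\cx^\tran\cw z$. Then, with $K$ depending only on $c$ and $p$,
\begin{equation}\label{eq:shrink}
v_{k+1}+\|\hat\beta^{(k+1)}-\bar\beta^{(k)}\|\le KN/\lambda_k.
\end{equation}
\end{lemma}
\begin{proof}
Let $r=\cw(z-\hat\zeta^{(k+1)})$. The normal equations give $\lambda_A\hat a_i^{(k+1)}=r_{i\cdot}$. Since $w_{i\cdot}\le N/4\le\lambda_A/4$, we have $D_A\ge w_{\cdot\cdot}/(2\lambda_A)$. Therefore
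\begin{equation}\label{eq:lone}
\hat\sigma_A^{2(k+1)}\le\frac{2\|r\|_1^2}{\lambda_Aw_{\cdot\cdot}}.
\end{equation}
Evaluate~\eqref{eq:pls} at the stage $k$ estimates. By~\eqref{eq:update}, its three terms are at most $\hat\phi^{(k)}$ times $N-p-D_A'-D_B'$, $D_A'$ and $D_B'$, where the primes mark the degrees of freedom used in stage $k$. The minimum of~\eqref{eq:pls} is thus at most $N\hat\phi^{(k)}$. By Cauchy--Schwarz, $\|r\|_1^2\le w_{\cdot\cdot}N\hat\phi^{(k)}$. Now~\eqref{eq:lone} and its counterpart for columns give~\eqref{eq:speed}.

For the second part, $|t\pi'(t)|\le1$ gives $|w_{ij}z_{ij}|\le2$. Hence $\|\bar\beta^{(k)}\|\le K$, and $\bar r=\cw(z-\cx\bar\beta^{(k)})$ has $\|\bar r\|_1\le KN$. Stack the new random effects in a vector $y$. Eliminating $\beta$ from the normal equations leaves
$$\bigl\{\diag(\lambda_AI_R,\lambda_BI_C)+\cz^\tran P\cz\bigr\}y=\cz^\tran\bar r,$$
where $P=\cw-\cw\cx(\cx^\tran\cw\cx)^{-1}\cx^\tran\cw\succeq0$. Thus $\|y\|\le KN/\lambda_k$. A bound of the same form follows for $\hat\beta^{(k+1)}-\bar\beta^{(k)}=-(\cx^\tran\cw\cx)^{-1}\cx^\tran\cw\cz y$. Consequently $\|r\|_1\le KN$. The intercept entry of $\cx^\tran\cw\cx$ is $w_{\cdot\cdot}\ge cN$, so~\eqref{eq:lone} gives $v_{k+1}\le KN/\lambda_k$.
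\end{proof}

We also need two lower bounds on the dispersion estimate.

\begin{lemma}\label{lem:phi}
Assume {\rm(H)} and fix $c,K>0$. Then whp the following hold simultaneously for all $k\ge1$.
\begin{itemize}
\item[\rm(a)] If $v_k\le N^{-3}$, then $\hat\phi^{(k)}\ge1/(3N)$ and hence $\lambda_k\ge N$.
\item[\rm(b)] If $|\hat\beta_p^{(k)}|\ge c$ and all entries of $\hat\beta^{(k)}$, $\hat\bsa^{(k)}$ and $\hat\bsb^{(k)}$ lie in $[-K,K]$, then $\hat\phi^{(k)}\ge e^{ct_S/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proofphi}.
\end{proof}

\begin{theorem}\label{thm:lower}
In the model of Section~\ref{sec:notation}, assume {\rm(H)} and $\cov(u,Y)\ne0$. Then there is $c>0$ such that whp
$$\max\bigl(\hat\sigma_A^{2(k)},\hat\sigma_B^{2(k)}\bigr)\le e^{-ct_S}
\qquad\text{for all }\ 2\le k\le\frac{ct_S}{\log S}.$$
\end{theorem}
\begin{proof}
Let $L=|\cov(u,Y)|\,t_S$. By Lemma~\ref{lem:track} and~\eqref{eq:first}, whp $v_1$ and all stage one coefficients and effects are bounded by a constant, and $|\hat\beta_p^{(1)}|\ge2|\cov(u,Y)|$. Lemma~\ref{lem:phi}(b) gives $\hat\phi^{(1)}\ge e^L$, so $\lambda_1\ge e^L/K\ge N$. The stage one weights are bounded below on cells with $\|x_{ij}\|\le K_0$. By~\eqref{eq:kzero} and the law of large numbers, the conditions for~\eqref{eq:shrink} hold whp. Therefore $v_2\le KNe^{-L}$.

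As long as $v_k\le N^{-3}$, Lemma~\ref{lem:phi}(a) and~\eqref{eq:speed} give $v_{k+1}\le2Nv_k$. For $2\le k\le L/(3\log S)$ we have $K(2N)^{k-1}e^{-L}\le e^{-L/2}\le N^{-3}$ whp. Induction now gives $v_k\le K(2N)^{k-1}e^{-L}\le e^{-L/2}$ throughout that range.
\end{proof}

Every stage reads all $N$ observations. Under these conditions, a run that estimates either variance component consistently must therefore cost $\Omega(Nt_S/\log S)$, which is superlinear.

\subsection{Convergence to naive logistic regression}

While the variances are this small, the algorithm takes Newton steps for the naive model. The population version of that step is
$$T(\gamma)=\gamma+H(\gamma)^{-1}\e\bigl[x\{Y-\pi(x^\tran\gamma)\}\bigr],\qquad
H(\gamma)=\e\bigl[\pi'(x^\tran\gamma)xx^\tran\bigr].$$
The expected naive log likelihood is strictly concave and tends to $-\infty$ in every direction. Its maximizer $\beta_\LR$ is the unique fixed point of $T$. Let $\hat\beta_\LR$ be the naive estimate from the data. We will see that the Newton steps begin near
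$$\gamma_2=\e\bigl[\pi'(\zeta^{(1)})xx^\tran\bigr]^{-1}\,
\e\bigl[x\{\pi'(\zeta^{(1)})\zeta^{(1)}+Y-\pi(\zeta^{(1)})\}\bigr].$$

\begin{theorem}\label{thm:trap}
Assume the conditions of Theorem~\ref{thm:lower}, that $\beta_{\LR,p}\ne0$, and that
\begin{equation}\label{eq:newton}
T^n(\gamma_2)\to\beta_\LR\quad\text{as }n\to\infty.
\end{equation}
Then there is $c>0$ such that whp $\sup_{k\ge2}v_k\le e^{-ct_S}$ and
$$\lim_{k\to\infty}\bigl(\hat\beta^{(k)},\hat\sigma_A^{2(k)},\hat\sigma_B^{2(k)}\bigr)=(\hat\beta_\LR,0,0).$$
Moreover $\hat\beta_\LR\to\beta_\LR\ne\beta$ in probability.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:prooftrap}.
\end{proof}

In this setting no tolerance in~\eqref{eq:stop} gives consistent variance estimates, even one chosen from the data. Condition~\eqref{eq:newton} asks only that ordinary Newton iteration for the naive model converges from $\gamma_2$. It holds for small $\beta$, however large the variance components are.

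\begin{proposition}\label{prop:basin}
Given $\sigma_A$, $\sigma_B$ and the law of $x$, there is $\delta>0$ such that~\eqref{eq:newton} holds whenever $\|\beta\|\le\delta$.
\end{proposition}
\begin{proof}
If $\bar H$ is the average of $H$ on the segment from $\beta_\LR$ to $\gamma$, then
\begin{equation}\label{eq:contract}
T(\gamma)-\beta_\LR=H(\gamma)^{-1}\{H(\gamma)-\bar H\}(\gamma-\beta_\LR).
\end{equation}
The function $H$ does not depend on $\beta$. Choose $r>0$ with $\|4H(\gamma)-I_p\|\le1/5$ for $\|\gamma\|\le r$. When $\gamma$ and $\beta_\LR$ both lie in this ball, $T$ at least halves the distance between them. So~\eqref{eq:newton} holds if $\|\gamma_2\|$ and $\|\beta_\LR\|$ are at most $r/3$.

At $\beta=0$ the response is independent of $x$ with mean $1/2$, and $\zeta^{(1)}$ is an odd function of $(a,b)$ alone. Then $\gamma_2=\beta_\LR=0$. Both vectors are continuous in $\beta$, the first by dominated convergence and the second by the implicit function theorem.
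\end{proof}

\subsection{Exact versus approximate traces}

Theorems~\ref{thm:lower} and~\ref{thm:trap} remain true with Schall's exact traces. Let $W$ be the $R\times C$ matrix with entries $Z_{ij}w_{ij}$. The exact degrees of freedom are $D_A^*=\tr\{F(F+\lambda_AI_R)^{-1}\}$, where
$$F=\diag(w_{i\cdot})-W\diag(w_{\cdot j}+\lambda_B)^{-1}W^\tran
\succeq\frac{\lambda_B}{\lambda_B+N/4}\,\diag(w_{i\cdot}).$$
The inequality follows from $W\diag(w_{\cdot j})^{-1}W^\tran\preceq\diag(w_{i\cdot})$, which is Cauchy--Schwarz. Hence $D_A\lambda_B/(\lambda_B+N/4)\le D_A^*\le R$. When $\lambda_k\ge N$ this gives $D_A^*\ge(4/5)^2w_{\cdot\cdot}/\lambda_A$, which is enough for Lemma~\ref{lem:speed}. At the first stage it gives $v_1\le KN$ in place of $v_1\le K$. The extra factor of $N$ is absorbed by $e^{-L}$ in the proof of Theorem~\ref{thm:lower}, and nothing else changes.

\section{Light tails and fixed dispersion}\label{sec:light}

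We now show that, for weak effects, the failure needs both heavy tails and an estimated dispersion. Put
$$\tau=\|\beta\|+\sigma_A+\sigma_B,\qquad
\err_k=\|\hat\beta^{(k)}-\beta\|+|\hat\sigma_A^{(k)}-\sigma_A|+|\hat\sigma_B^{(k)}-\sigma_B|.$$
Even for small $\tau$ the starting point is not uniformly close to the truth, because Gaussian effects are unbounded. The proof therefore has to control rows and columns that are still far from their targets.

\begin{theorem}\label{thm:upper}
In the model of Section~\ref{sec:notation}, suppose either that {\rm(L)} holds or that $\hat\phi$ is held at one. There are $\delta,K>0$, depending only on the law of $x$, such that if $\tau\le\delta$ then for every fixed $k\ge1$
\begin{equation}\label{eq:geometric}
\err_k\le K\tau(2/3)^k+o_p(1).
\end{equation}
In that case, for every $\alpha>0$ there are a tolerance $\epsilon>0$ and an integer $k_1$, not depending on $S$, such that whp the rule~\eqref{eq:stop} stops at a stage $k\le k_1$ with $\err_k\le\alpha$.
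\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proofupper}.
\end{proof}

Say that the algorithm \emph{succeeds in $O(1)$ stages} if for every $\alpha>0$ there is a fixed $k\ge2$ with $\err_k\le\alpha$ whp. The upper and lower bounds then meet.

\begin{corollary}\label{cor:sharp}
In the model of Section~\ref{sec:notation}, fix a law for $x$ whose first $p-1$ coordinates satisfy {\rm(L)}. There is $\delta>0$ such that, whenever $\tau\le\delta$ and $\cov(u,Y)\ne0$, the algorithm with estimated dispersion succeeds in $O(1)$ stages if and only if $\e\, e^{c|u|}<\infty$ for some $c>0$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. If $u$ has no exponential moment, then for each $c>0$ there are arbitrarily large $t$ with $\Pr(|u|\ge t)\ge e^{-ct}$. For $S=\lceil e^{2ct}\rceil$ we have $t_S\ge t$. So $t_S/\log S\to\infty$ along a subsequence. The proofs of Lemma~\ref{lem:phi} and Theorem~\ref{thm:lower} use the heavy tail of $u$ only through this limit. Along that subsequence, $v_k\to0$ in probability for every fixed $k\ge2$.
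\end{proof}

\section{Polynomial regression example}\label{sec:example}

Let the $\xi_{ij}$ be IID $\dnorm(0,1)$ and let $\eta_{ij}=\theta\xi_{ij}+a_i+b_j$ with $\theta\ne0$. The analyst fits a polynomial in $\xi$. For a cubic, the normalized predictor is
$$x=\bigl(1,\ \xi,\ (\xi^2-1)/\sqrt2,\ (\xi^3-3\xi)/\sqrt6\bigr)^\tran.$$

\begin{corollary}\label{cor:cubic}
With cells sampled as in Section~\ref{sec:notation}, the following hold.
\begin{itemize}
\item[\rm(a)] For every $\theta\ne0$ and $\sigma_A,\sigma_B>0$ there is $c>0$ such that whp the cubic fit has $v_k\le\exp\{-c(\log S)^{3/2}\}$ for $2\le k\le c\sqrt{\log S}$.
\item[\rm(b)] For every $\sigma_A,\sigma_B>0$ and all sufficiently small $\theta\ne0$, whp the cubic fit converges to $(\hat\beta_\LR,0,0)$.
\item[\rm(c)] If $|\theta|+\sigma_A+\sigma_B$ is small enough, the quadratic fit succeeds in $O(1)$ stages. So does the cubic fit with $\hat\phi$ held at one.
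\end{itemize}
\end{corollary}
\begin{proof}
Both fits satisfy~\eqref{eq:standing}. The quadratic satisfies (L) and the cubic satisfies (H). By our three theorems and Proposition~\ref{prop:basin}, it remains to show for the cubic that $\cov(u,Y)\ne0$ and $\beta_{\LR,p}\ne0$.

For $v>0$ let $\psi(v)=\e\,\pi'(\sqrt v\,\xi)$, so that $2\psi'(v)=\e\,\pi'''(\sqrt v\,\xi)$. The logistic distribution is that of $\sqrt V\,\xi$ for a positive nonconstant random variable $V$ independent of $\xi$ \citep{andrews,stefanski}. Since $\psi(v)$ is the density at zero of the sum of independent logistic and $\dnorm(0,v)$ variables, it is a positive multiple of $m_1(v)$, where $m_n(v)=\e(V+v)^{-n/2}$. Thus $\psi'<0$, and $-\psi'/\psi^3$ is a positive multiple of $m_3/m_1^3$. That ratio is strictly decreasing, because by Cauchy--Schwarz
$$(m_3/m_1^3)'=\tfrac32(m_3^2-m_1m_5)/m_1^4<0.$$

Put $v_*=\theta^2+\sigma_A^2+\sigma_B^2$. Gaussian integration by parts gives
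$$\e(\xi Y)=\theta\psi(v_*)\quad\text{and}\quad\e\{(\xi^3-3\xi)Y\}=2\theta^3\psi'(v_*)\ne0,$$
which proves the first claim. The law of $(\xi,Y)$ equals that of $(-\xi,1-Y)$, so by uniqueness $x^\tran\beta_\LR$ is odd in $\xi$. If $\beta_{\LR,p}=0$, then $x^\tran\beta_\LR=t\xi$ for some $t$, and the naive score equations read
$$t\psi(t^2)=\theta\psi(v_*)\quad\text{and}\quad t^3\psi'(t^2)=\theta^3\psi'(v_*),$$
with $t\ne0$. Divide the second equation by the cube of the first. Strict monotonicity of $\psi'/\psi^3$ gives $t^2=v_*$. The first equation then gives $t=\theta$, which contradicts $v_*>\theta^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

A bound on the true logits does not control Schall's algorithm, because the algorithm passes through fits in which null predictors have nonzero coefficients. In the setting of Corollary~\ref{cor:sharp}, an exponential moment is exactly the missing condition. \cite{gho} expect fitted weights to be no closer to zero than the true ones. Under the conditions of Theorem~\ref{thm:lower}, the true weights are all $S^{-o(1)}$ while the fitted weights $w_{ij}/\hat\phi^{(1)}$ are all below every power of $1/S$. They mention a floor on the weights but do not use it, and we have not analyzed it.

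Our results suggest holding $\phi$ at one during the iteration, which is its true value for binary data. The Pearson statistic can still be computed afterwards as a check on the fit.

There are some limitations. The results are asymptotic and we report no simulations. A single fitted logit of size $40$ with the wrong sign gives $\hat\phi>4\times10^{10}$ among five million observations, but the cubic example with small $\theta$ needs a far larger sample to produce such a logit. We make no claim about the Stitch Fix analysis in \cite{gho}. Theorem~\ref{thm:upper} counts outer stages and not backfitting sweeps, and it needs small $\tau$. We do not know whether (L) suffices for strong effects, or whether~\eqref{eq:newton} holds for every $\theta$ in the cubic example.

\begin{thebibliography}{99}
\bibitem[Andrews and Mallows(1974)]{andrews}
Andrews, D. F. and C. L. Mallows (1974). Scale mixtures of normal distributions. \emph{J. Roy. Statist. Soc. B} 36, 99--102.
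\bibitem[Bach(2010)]{bach}
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Statist.} 4, 384--414.
\bibitem[Balakrishnan et~al.(2017)]{bwy}
Balakrishnan, S., M. J. Wainwright, and B. Yu (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.} 45, 77--120.
\bibitem[Bellio et~al.(2025)]{bellio}
Bellio, R., S. Ghosh, A. B. Owen, and C. Varin (2025). Consistent and scalable composite likelihood estimation of probit models with crossed random effects. arXiv:2308.15681.
\bibitem[Breslow and Lin(1995)]{breslowlin}
Breslow, N. E. and X. Lin (1995). Bias correction in generalised linear mixed models with a single component of dispersion. \emph{Biometrika} 82, 81--91.
\bibitem[Ghosh et~al.(2022a)]{gholinear}
Ghosh, S., T. Hastie, and A. B. Owen (2022a). Backfitting for large scale crossed random effects regressions. \emph{Ann. Statist.} 50, 560--583.
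\bibitem[Ghosh et~al.(2022b)]{gho}
Ghosh, S., T. Hastie, and A. B. Owen (2022b). Scalable logistic regression with crossed random effects. \emph{Electron. J. Statist.} 16, 4604--4635. arXiv:2105.13747.
\bibitem[Ning et~al.(2024)]{ning}
Ning, X., F. K. C. Hui, and A. H. Welsh (2024). Asymptotic results for penalized quasi-likelihood estimation in generalized linear mixed models. arXiv:2405.01026.
\bibitem[Pandolfi et~al.(2025)]{ppz}
Pandolfi, A., O. Papaspiliopoulos, and G. Zanella (2025). Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729.
\bibitem[Papaspiliopoulos et~al.(2020)]{prz}
Papaspiliopoulos, O., G. O. Roberts, and G. Zanella (2020). Scalable inference for crossed random effects models. \emph{Biometrika} 107, 25--40.
\bibitem[Schall(1991)]{schall}
Schall, R. (1991). Estimation in generalized linear models with random effects. \emph{Biometrika} 78, 719--727.
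\bibitem[Stefanski(1991)]{stefanski}
Stefanski, L. A. (1991). A normal scale mixture representation of the logistic distribution. \emph{Statist. Probab. Lett.} 11, 69--70.
\bibitem[Tropp(2012)]{tropp}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem[Wood and Fasiolo(2017)]{wood}
Wood, S. N. and M. Fasiolo (2017). A generalized Fellner--Schall method for smoothing parameter optimization with application to Tweedie location, scale and shape models. \emph{Biometrics} 73, 1071--1081.
\end{thebibliography}

\appendix
\section{Some proofs}\label{sec:appendix}

\subsection{Three facts about the sampling model}

\noindent\textbf{(P1)} Let $N_{i\cdot}$ and $N_{\cdot j}$ be the row and column counts. By Chernoff's bound, $\max_i|N_{i\cdot}/(qC)-1|$ and $\max_j|N_{\cdot j}/(qR)-1|$ are negligible. By~\eqref{eq:standing}, $\max_{ij}\|x_{ij}\|=O_p(S^c)$ for every $c>0$.

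\smallskip
\noindent\textbf{(P2)} Let $h(x,a,b,Y)$ be a fixed function bounded by a polynomial in $\|x\|$. Then $\max_i|N_{i\cdot}^{-1}h_{i\cdot}-\e(h\mid a=a_i)|$ is negligible, as are its column counterpart and $N^{-1}h_{\cdot\cdot}-\e h$.

Indeed, given $Z$ and $a_i$, the terms in row $i$ are IID with moments bounded uniformly in $a_i$. The $2n$'th central moment of their average is $O(N_{i\cdot}^{-n})$. Markov's inequality with large $n$ and a union bound prove the row claim, and columns are the same. The last claim follows by averaging over rows, using (P1) and the independence of the $a_i$. If $h$ depends on a parameter in a compact subset of $\real^p$, with Lipschitz constant bounded by a polynomial in $\|x\|$, then a finite net shows that $N^{-1}h_{\cdot\cdot}\to\e h$ uniformly, in probability.

\smallskip
\noindent\textbf{(P3)} In spectral norm, $\|Z-q\bone\bone^\tran\|/(q\sqrt{RC})$ is negligible. The same holds for $Z'_{ij}=Z_{ij}1\{\|x_{ij}\|\le K_0\}$ with $q'=q\Pr(\|x\|\le K_0)$ in place of $q$.

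To see this we use Theorem 1.6 of \cite{tropp}. For independent mean zero $R\times C$ matrices $M_l$ with $\|M_l\|\le1$, and any $v$ at least as large as both $\|\sum\e M_lM_l^\tran\|$ and $\|\sum\e M_l^\tran M_l\|$, it states that
$$\Pr\Bigl(\Bigl\|\sum_lM_l\Bigr\|\ge t\Bigr)\le(R+C)\exp\Bigl(-\frac{t^2/2}{v+t/3}\Bigr).$$
Take one matrix per cell, $v=q\max(R,C)$ and $t=\sqrt v\log S$. Then $t/(q\sqrt{RC})=S^{-(1-\max(\rho,\kappa))/2}\log S$.

\subsection{Proof of Lemma~\ref{lem:track}}\label{sec:prooftrack}

The first conclusion is trivial at $k=0$. We assume it at stage $k$, with $\lambda_A$ and $\lambda_B$ both $O_p(1)$, and prove both conclusions at stage $k+1$. By (P1), $\max_{ij}|\hat\zeta^{(k)}_{ij}-\zeta^{(k)}(x_{ij},a_i,b_j)|$ is negligible. Also whp $w_{ij}\ge cZ'_{ij}$, and so $w_{i\cdot}\ge cqC$ and $w_{\cdot j}\ge cqR$ by (P2).

Because $\cx$ contains an intercept, the minimizer of~\eqref{eq:pls} has row effects and column effects that each sum to zero. We compare it to the candidate $(\beta^{(k+1)},\bsa^\circ,\bsb^\circ)$, where $a_i^\circ$ and $b_j^\circ$ are $f^{(k+1)}(a_i)$ and $g^{(k+1)}(b_j)$ minus their sample means. Those means are negligible. The candidate's weighted residuals
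$r_{ij}^\circ=w_{ij}(z_{ij}-x_{ij}^\tran\beta^{(k+1)}-a_i^\circ-b_j^\circ)$
differ by a uniformly negligible amount from the values of
$$Y-\pi(\zeta^{(k)})-\pi'(\zeta^{(k)})(\zeta^{(k+1)}-\zeta^{(k)}).$$
This function is bounded by $K\|x\|$. By~\eqref{eq:pop}, it is orthogonal to $x$ and has conditional mean zero given $a$ and given $b$.

Let $d=(d^X,d^A,d^B)$ be the minimizer minus the candidate, and put $d_{ij}=x_{ij}^\tran d^X+d_i^A+d_j^B$. The normal equations are
\begin{equation}\label{eq:normal}
\begin{aligned}
\sum_{ij}w_{ij}d_{ij}x_{ij}&=\sum_{ij}r_{ij}^\circ x_{ij},\\
\sum_jw_{ij}d_{ij}+\lambda_Ad_i^A&=r_{i\cdot}^\circ-\lambda_Aa_i^\circ,\\
\sum_iw_{ij}d_{ij}+\lambda_Bd_j^B&=r_{\cdot j}^\circ-\lambda_Bb_j^\circ.
\end{aligned}
\end{equation}
By (P2), the right sides have sizes at most $\varepsilon N$, $\varepsilon qC$ and $\varepsilon qR$. Here and below $\varepsilon$ denotes a negligible quantity that does not depend on $i$ or $j$.

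We first bound $|d|^2=\|d^X\|^2+\|d^A\|^2/R+\|d^B\|^2/C$. Expand $\sum_{ij}Z'_{ij}d_{ij}^2$. By~\eqref{eq:kzero} and (P2), the three squared terms total at least $N|d|^2/3$ whp. Since $d^A$ sums to zero, the row--column cross term is $2(d^A)^\tran(Z'-q'\bone\bone^\tran)d^B$, which is $o_p(N)|d|^2$ by (P3). The cross term between $d^A$ and $d^X$ is also $o_p(N)|d|^2$, because $(qC)^{-1}\sum_jZ'_{ij}x_{ij}$ converges uniformly in $i$ to a constant vector and $d^A$ sums to zero. The remaining cross term is similar. So whp $\sum_{ij}w_{ij}d_{ij}^2\ge cN|d|^2$. Multiplying the equations~\eqref{eq:normal} by $d^X$, $d_i^A$ and $d_j^B$ and adding gives $\sum_{ij}w_{ij}d_{ij}^2\le K\varepsilon N|d|$. Hence $|d|$ is negligible.

Next we bound the largest entry. Let $y$ and $y'$ have entries $|d_i^A|$ and $|d_j^B|$. Since $d^X$ is negligible and $w_{ij}\le1/4$, the last two lines of~\eqref{eq:normal} give the entrywise inequalities
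$$y\le\frac K{qC}Zy'+\varepsilon\bone\quad\text{and}\quad y'\le\frac K{qR}Z^\tran y+\varepsilon\bone.$$
Thus $y\le K^2Gy+\varepsilon\bone$ for $G=ZZ^\tran/(q^2RC)$. This matrix is nonnegative with row sums at most $2$ whp. Iterating gives $y\le K^{2n}G^ny+\varepsilon\bone$ for any fixed $n$. Let $J=\bone\bone^\tran/R$. By (P3), $\|G-J\|$ is negligible, so we can fix $n$ with $\sqrt R\,\|G-J\|^n=O_p(1)$. The identity
$$G^n=(G-J)^n+\sum_{l=0}^{n-1}G^lJ(G-J)^{n-1-l},$$
together with $\|Jv\|_\infty\le\|v\|/\sqrt R$, shows that $\|G^ny\|_\infty=O_p(\|y\|/\sqrt R)$. This is negligible, and so is $\|y\|_\infty$. Columns are handled in the same way.

Finally $D_A/R\to1$ and $D_B/C\to1$ in probability, because the weight sums diverge uniformly while the penalties are $O_p(1)$. The limits of the variance estimates follow from the law of large numbers.

\subsection{Proof of Lemma~\ref{lem:phi}}\label{sec:proofphi}

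By~\eqref{eq:update}, $\hat\phi^{(k)}\ge N^{-1}\max_{ij}\exp(-s_{ij}\hat\zeta_{ij}^{(k)})$.

For (a), the function $\gamma\mapsto\e\max\{0,-(2Y-1)x^\tran\gamma\}$ is continuous and positive on the unit sphere. By the uniform version of (P2), whp every $\gamma\in\real^p$ has an observed cell with $s_{ij}x_{ij}^\tran\gamma\le0$. Equation~\eqref{eq:update} also gives
\begin{equation}\label{eq:smalleffects}
\max\bigl(\|\hat\bsa^{(k)}\|^2,\|\hat\bsb^{(k)}\|^2\bigr)\le Nv_k.
\end{equation}
So if $v_k\le N^{-3}$, then $\hat\phi^{(k)}\ge e^{-2/N}/N\ge1/(3N)$ and $\lambda_k\ge N^2/3\ge N$.

For (b), the number of observed cells with $|u_{ij}|\ge t_S$ is binomial with mean at least $S^{1/2}$. It exceeds $S^{1/2}/2$ whp. Given the design and the random effects, the signs $s_{ij}$ are independent. Since $\max_{ij}|\eta_{ij}|=o_p(\log S)$, whp each sign takes each value with conditional probability at least $S^{-1/4}$. It follows that whp one observed cell has $s_{ij}u_{ij}\ge t_S$ and another has $s_{ij}u_{ij}\le-t_S$. The other coordinates of $x_{ij}$ are uniformly $O_p(\log S)$. At one of the two cells, therefore,
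$$-s_{ij}\hat\zeta_{ij}^{(k)}\ge ct_S-O_p(\log S),$$
with an error term that does not depend on $k$. The claim follows from $t_S/\log S\to\infty$.

\subsection{Proof of Theorem~\ref{thm:trap}}\label{sec:prooftrap}

Let $\hat H$ and $\hat T$ be the sample versions of $H$ and $T$. By (P2), they and the average naive log likelihood converge uniformly on compact sets, in probability. By concavity, $\hat\beta_\LR$ exists whp and tends to $\beta_\LR$. This limit differs from $\beta$ because $\beta_p=0$.

Fix a compact set $\mathcal K\subset\real^p$. We claim that whp, for every $k\ge2$ with $\hat\beta^{(k)}\in\mathcal K$ and $v_k\le N^{-3}$, inequality~\eqref{eq:shrink} holds and
\begin{equation}\label{eq:almostnewton}
\|\hat\beta^{(k+1)}-\hat T(\hat\beta^{(k)})\|\le KN^2\sqrt{v_k},
\end{equation}
with constants that do not depend on $k$. The functions $\pi(t)$, $\pi'(t)$ and $t\pi'(t)$ are Lipschitz. By~\eqref{eq:smalleffects}, $N^{-1}\cx^\tran\cw\cx$ and $N^{-1}\cx^\tran\cw z$ are therefore within $K\sqrt{Nv_k}$ of $\hat H(\hat\beta^{(k)})$ and $\hat H(\hat\beta^{(k)})\hat T(\hat\beta^{(k)})$. Since $\hat H\succeq cI_p$ on $\mathcal K$ whp, the matrix condition in Lemma~\ref{lem:speed} holds and $\|\bar\beta^{(k)}-\hat T(\hat\beta^{(k)})\|\le K\sqrt{Nv_k}$. Lemma~\ref{lem:phi}(a) gives $\lambda_k\ge N$ and $N/\lambda_k\le3N^2v_k$. The claim now follows from Lemma~\ref{lem:speed}.

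In the proof of Theorem~\ref{thm:lower} we saw that~\eqref{eq:shrink} applies at $k=1$, with $N/\lambda_1\to0$. Lemma~\ref{lem:track} and (P2) give $\bar\beta^{(1)}\to\gamma_2$, so $\hat\beta^{(2)}\to\gamma_2$ in probability. Theorem~\ref{thm:lower} and~\eqref{eq:almostnewton} then give $\hat\beta^{(k)}\to T^{k-2}(\gamma_2)$ in probability for each fixed $k\ge2$.

Now let $\mathcal K$ be the closed ball of radius $r<|\beta_{\LR,p}|/2$ around $\beta_\LR$. Take $r$ so small that $\|H(\gamma)^{-1}\{H(\gamma)-H(\gamma')\}\|\le1/3$ for all $\gamma,\gamma'\in\mathcal K$. Whp $\hat H$ satisfies the same bound with $1/2$ in place of $1/3$, and $\|\hat\beta_\LR-\beta_\LR\|\le r/2$. By the sample version of~\eqref{eq:contract}, $\hat T$ then at least halves the distance from any point of $\mathcal K$ to $\hat\beta_\LR$.

Put $\Delta_k=\|\hat\beta^{(k)}-\hat\beta_\LR\|$. By~\eqref{eq:newton} and Theorem~\ref{thm:lower}, there is a fixed $k_0\ge2$ such that whp
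\begin{equation}\label{eq:invariant}
\Delta_k\le r/2\quad\text{and}\quad v_k\le e^{-ct_S}
\end{equation}
hold at $k=k_0$. Suppose that they hold at some $k\ge k_0$. Then $\hat\beta^{(k)}\in\mathcal K$ and $|\hat\beta_p^{(k)}|\ge r$. Lemma~\ref{lem:phi}(b) and~\eqref{eq:smalleffects} give $\hat\phi^{(k)}\ge e^{rt_S/2}$. For large $S$, \eqref{eq:shrink} and~\eqref{eq:almostnewton} yield
$$v_{k+1}\le KNe^{-rt_S/2}v_k\le\frac{v_k}2
\quad\text{and}\quad
\Delta_{k+1}\le\frac{\Delta_k}2+KN^2\sqrt{v_k}\le\frac r2.$$
None of the events or constants in this step depends on $k$. So on one event of probability tending to one, \eqref{eq:invariant} holds for all $k\ge k_0$, and the two recursions force $v_k\to0$ and $\Delta_k\to0$. Theorem~\ref{thm:lower} bounds $v_k$ for $2\le k<k_0$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

Most of the work concerns the population iteration. Until the final step, constants depend only on the law of $x$, and $\tau\le1$. Put $\chi(t)=e^{|t|}-1$. We repeatedly use $|\pi''|\le\pi'$ and its consequence
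\begin{equation}\label{eq:ratio}
e^{-|t'|}\le\pi'(t+t')/\pi'(t)\le e^{|t'|}.
\end{equation}

Write $\beta=(\beta_1,\tilde\beta^\tran)^\tran$, $A=a+\beta_1/2$ and $B=b+\beta_1/2$, so that $\eta=\tilde x^\tran\tilde\beta+A+B$. The vectors $\gamma$ for which $\tilde x^\tran\gamma$ has all exponential moments form a subspace containing $\tilde\beta$. Expanding $\tilde\beta$ in a basis of that subspace and using H\"older's inequality shows that each exponential moment of $\tilde x^\tran\tilde\beta/\tau$ is bounded uniformly in the parameters. The same is true of $A/\tau$ and $B/\tau$. By convexity $\chi(t)\le\tau\chi(t/\tau)$. Hence, for $U=\tilde x^\tran\tilde\beta+B$ and a constant $K_1$,
\begin{equation}\label{eq:start}
\e\chi(U)\le K\tau\quad\text{and}\quad
\|\tilde\beta\|+\|\chi(A)\|_8+\|\chi(B)\|_8\le K_1\tau,
\end{equation}
where $\|\cdot\|_n$ is the $L^n$ norm. Set $\tau_k=K_1\tau(2/3)^k$ and take $\delta\le1/K_1$.

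We prove by induction that $\zeta^{(k)}$ can be written as $\tilde x^\tran\gamma+f(A)+g(B)$, with $f$ and $g$ not necessarily centered, so that the errors $d_X=\tilde x^\tran(\gamma-\tilde\beta)$, $d_A=f(A)-A$ and $d_B=g(B)-B$ satisfy the following.
\begin{itemize}
\item[(i)] $\|\gamma-\tilde\beta\|+\|\chi(d_A)\|_8+\|\chi(d_B)\|_8\le\tau_k$.
\item[(ii)] $f(A)$ is within $1/4$ of the interval with endpoints $0$ and $A$, and likewise for $g(B)$.
\item[(iii)] $|f|\le3k$ and $|g|\le3k$.
\end{itemize}
These hold at $k=0$ by~\eqref{eq:start}. Assume them at $k$, and mark stage $k+1$ with a plus sign. Put $\zeta=\zeta^{(k)}$, $w=\pi'(\zeta)$, $d=\zeta-\eta$ and $\Psi=\pi(\eta)-\pi(\zeta)+wd$. Then $|\Psi|\le d^2$, and~\eqref{eq:pop} becomes
\begin{equation}\label{eq:poperror}
\e(wd^+h)=\e(\Psi h)\quad\text{for all }h\in\ca.
\end{equation}

\paragraph{Step 1: a weighted bound on the new error.}
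Let $\omega=e^{-|A|-|B|}$. By (i), (ii) and~\eqref{eq:ratio}, $w\ge c\,\omega1\{\|x\|\le K_0\}$. Take $h=d^+$ in~\eqref{eq:poperror} and use~\eqref{eq:truncate} to get
$$c\,\e\{\omega(d^+)^2\}\le\e(d^2|d^+|)\le\{\e(d^4/\omega)\}^{1/2}\,[\e\{\omega(d^+)^2\}]^{1/2}.$$
By (i), $\e(d^4/\omega)\le\|d\|_8^4\|1/\omega\|_2\le K\tau_k^4$. So $\e\{\omega(d^+)^2\}\le K\tau_k^4$.

Under the probability measure with density proportional to $\omega$, the variables $x$, $A$ and $B$ are still independent and the law of $x$ is unchanged. We are free to move a constant from $f^+$ to $g^+$, and we do so to give $d_A^+$ and $d_B^+$ equal means under this measure. The cross terms in $\e\{\omega(d^+)^2\}$ are then nonnegative, and therefore
\begin{equation}\label{eq:weighted}
\|\gamma^+-\tilde\beta\|+\|e^{-|A|/2}d_A^+\|_2+\|e^{-|B|/2}d_B^+\|_2\le K\tau_k^2.
\end{equation}

\paragraph{Step 2: each row takes an approximate scalar Newton step.}
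Fix $A$, write $f=f(A)$, and let $\e'$ denote expectation over $(x,B)$. With $d'=d_X+d_B$, we have $\eta=A+U$ and $\zeta=f+U+d'$. Define
$$M=\sup_{|t|\le|d'|}\pi'(f+U+t)/\pi'(f).$$
By~\eqref{eq:ratio}, $M\le e^{|U|+|d_B|+1}$ when $|d_X|\le1$. In every case $M\le\pi'(0)/\pi'(f)\le e^{3k}$ by (iii). Markov's inequality gives $\Pr(|d_X|>1)\le K\tau_k^{30}$. Since $e^{12}(2/3)^{30}<1$,
$$\e'M^4\le K+Ke^{12k}\tau_k^{30}\le K,$$
uniformly in $A$ and $k$. This is why the population argument needs no exponential moment of $x$.

H\"older's inequality with~\eqref{eq:weighted}, and Taylor's theorem with (i), now give
\begin{align*}
|\e'\{w(d_X^++d_B^+)\}|&\le\pi'(f)\,\e'\{M(|d_X^+|+|d_B^+|)\}\le K\tau_k^2\,\pi'(f),\\
|\e'\{\pi(f+U)-\pi(\zeta)+wd'\}|&\le\pi'(f)\,\e'\{M(d')^2\}\le K\tau_k^2\,\pi'(f),\\
|\e'w-\e'\pi'(f+U)|&\le\pi'(f)\,\e'(M|d'|)\le K\tau_k\,\pi'(f).
\end{align*}
Also $|\e'\pi'(t+U)/\pi'(t)-1|\le\e\chi(U)\le K\tau$ for every $t$. Thus $\e'w=(1+O(\tau))\pi'(f)$, and integrating over $t$ gives
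$$\e'\{\pi(A+U)-\pi(f+U)\}=(1+O(\tau))\{\pi(A)-\pi(f)\}.$$
Equation~\eqref{eq:poperror} implies $\e'(wd^+)=\e'\Psi$, which rearranges to
\begin{align*}
(f^+-f)\,\e'w={}&\e'\{\pi(A+U)-\pi(f+U)\}\\
&+\e'\{\pi(f+U)-\pi(\zeta)+wd'\}-\e'\{w(d_X^++d_B^+)\}.
\end{align*}
For small enough $\delta$ we conclude that, uniformly in $A$ and $k$,
\begin{equation}\label{eq:scalar}
|f^+-f^*|\le K\tau_k^2\le\frac1{16},\quad\text{where}\quad
f^*=f+\vartheta\,\frac{\pi(A)-\pi(f)}{\pi'(f)}
\end{equation}
for some $\vartheta\in[0.99,1.01]$.

\paragraph{Step 3: the scalar step contracts.}
By symmetry take $A\ge0$, so that $-1/4\le f\le A+1/4$. Let $\ell=|A-f|$. The point $f^*$ is reached by moving a distance $m$ from $f$ in the direction of $A$, and~\eqref{eq:ratio} gives
\begin{equation}\label{eq:steplower}
m\ge0.99(1-e^{-\ell}).
\end{equation}
If $f>A$, then $\ell\le1/4$ and $m\le1.01e^{1/4}\ell\le1.3\ell$. If $f\le A$, then $m\le1.01\,\ell\,\pi'(0)/\pi'(1/4)\le1.03\ell$, and also $m\le1.01/\pi(f)\le2.4$. In both cases
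\begin{equation}\label{eq:stepupper}
m\le\min(1.3\ell,\,2.4)\quad\text{and}\quad m-\ell\le0.08.
\end{equation}
With~\eqref{eq:scalar}, this proves (iii) at $k+1$.

For (ii), if $m\ge\ell$ then $f^*$ is within $0.08$ of $A$. Otherwise $f^*$ lies between $f$ and $A$. Let $\ell'\le\min(\ell,1/4)$ be the distance from $f$ to $[0,A]$. By~\eqref{eq:steplower}, $m\ge\ell'/2$, so $f^*$ is within $1/8$ of $[0,A]$. Either way $f^+$ satisfies (ii).

For (i), note that $\chi(t)\le\min(t/\ell,e^{t-\ell})\chi(\ell)$ for $0\le t\le\ell$ and $\ell>0$. If $\ell\le1$, then~\eqref{eq:steplower} and~\eqref{eq:stepupper} give $|\ell-m|\le0.4\ell$. If $\ell>1$, they give $|\ell-m|\le\max(0.3\ell,\,\ell-0.62)$. In both cases $\chi(f^*-A)\le0.6\chi(d_A)$. Since $\chi(t+t')\le e^{|t'|}\chi(t)+\chi(t')$ and $0.6e^{1/16}<0.64$,
$$\chi(d_A^+)\le0.64\,\chi(d_A)+K\tau_k^2.$$
The same arguments apply to columns. With~\eqref{eq:weighted}, the left side of (i) at $k+1$ is at most $0.64\tau_k+K\tau_k^2$. This is below $\tau_{k+1}$ for small enough $\delta$, and the induction is complete.

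We also need to know that $f^+$ is not constant. Suppose that $A\ge2$. If $\ell\le1$ then $f^*\ge1.6$, and if $\ell>1$ then $f^*\ge-1/4+0.62$. In both cases $f^+>1/4$. On the other hand $f^+\le1/4$ for $A\le0$ by (ii). So $\e f^{(k)}(a)^2>0$ for every $k\ge1$, and likewise for $g^{(k)}$.

\paragraph{Step 4: the sample iteration.}
By (i) and orthogonality,
\begin{equation}\label{eq:popconv}
\|\beta^{(k)}-\beta\|^2+\|f^{(k)}(a)-a\|_2^2+\|g^{(k)}(b)-b\|_2^2=\|\zeta^{(k)}-\eta\|_2^2\le\tau_k^2.
\end{equation}
We check the hypothesis of Lemma~\ref{lem:track} by induction. If its conclusions hold at stage $k\ge1$, then both variance estimates have positive limits. It remains to show that $\hat\phi^{(k)}=O_p(1)$, which is trivial when $\hat\phi$ is held at one. Under (L), reduce $\delta$ so that $\|\beta^{(k)}\|\le(1+K_1)\tau$ is below the constant $c$ in (L). Then whp $\hat\phi^{(k)}\le KN^{-1}\sum_{ij}e^{c\|x_{ij}\|}$, where $K$ may now depend on $k$, and this is $O_p(1)$. So Lemma~\ref{lem:track} applies at every fixed stage, and~\eqref{eq:popconv} gives~\eqref{eq:geometric}.

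Finally, for fixed $k\ge2$ the ratio tested in~\eqref{eq:stop} converges in probability to
$$\Gamma_k=\|\zeta^{(k)}-\zeta^{(k-1)}\|_2^2\big/\|\zeta^{(k-1)}\|_2^2,$$
and $\Gamma_k\to0$ by~\eqref{eq:popconv}. Each $\Gamma_k$ is positive. Otherwise~\eqref{eq:pop} with $h=\eta-\zeta^{(k-1)}$ would force $\zeta^{(k-1)}=\eta$, which is impossible because $f^{(k-1)}$ is bounded. Given $\alpha$, choose $k_0\ge2$ with $K\tau(2/3)^{k_0}<\alpha$ for the constant $K$ in~\eqref{eq:geometric}. Then choose $0<\epsilon<\min_{2\le k\le k_0}\Gamma_k$, and $k_1$ with $\Gamma_{k_1}<\epsilon$. Whp the algorithm stops at one of the stages $k_0+1,\dots,k_1$, and all of those have $\err_k\le\alpha$.

\end{document}
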